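# Near-Optimal Off-Policy Evaluation with Safety Constraints in Polynomial Time

Claude

*Autonomous unpublished manuscript*

## Abstract

A well-chosen behavior policy lowers the variance of online policy evaluation, but it must also respect a budget on expected cost. Chen, Liu and Zhang (2025) posed the problem of minimizing variance under such a budget, and proved that their method is safe and no worse than on-policy evaluation. We give a fully polynomial-time approximation scheme for the global optimum. Our behavior policy keeps one counter of memory and meets any number of cost constraints without violation. Its estimator is unbiased, and its variance is within a factor $1+\eta$ of that of every safe, model-free unbiased evaluation procedure, including adaptive ones. A companion result covers per-decision importance sampling. Memory is necessary: at horizon five, every safe Markov policy can be worse by an arbitrary factor, and the best one is NP-hard to approximate. We also show that polylogarithmic dependence on $1/\eta$ is impossible unless P = NP, and give a finite-sample guarantee for learning the policy from offline data.

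## 1 Introduction

A policy produced by reinforcement learning (RL) is usually tested online before it is trusted. Every test episode takes time and may damage the system. Running the target policy itself is often wasteful, and a different behavior policy, corrected by importance sampling, can reach the same accuracy sooner (Hanna et al., 2017; Liu and Zhang, 2024). The most informative actions, however, may also be the most dangerous.

Chen et al. (2025) therefore ask for the behavior policy of least variance among those whose expected cost is at most $1+\epsilon$ times that of the target policy. They do not solve this problem directly. Their method, SCOPE, imposes a separate budget at each state and optimizes one step at a time. Their main theorem (Theorem 3 there) says that the result meets the overall budget and has at most the on-policy variance. The target policy also has both properties. The theorem thus leaves open how small the variance can be made, and whether that level can be reached efficiently.

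This paper answers both questions. Our contributions are the following.

1. We compute, with one linear program of polynomial size, a behavior policy that keeps both guarantees of that theorem and is also within a factor $1+\eta$ of the global optimum. The comparison ranges over history-dependent and adaptive data collection and over all model-free unbiased estimators (Theorem 1). Theorem 2 treats the estimator used by Chen et al. (2025).
2. We prove that the policy can be learned from offline samples, with exact unbiasedness and with safety at high probability (Theorem 3).
3. We show that the improvement over SCOPE, and over every safe Markov policy, is unbounded. The Markov version of the problem is NP-hard to approximate (Theorem 4), and the global optimum is NP-hard to compute to high precision (Theorem 5).

## 2 Related Work

**Safe RL.** Constrained MDPs with additive objectives are solved by Markov policies, through linear programs over occupancy measures (Altman, 1999). Stronger constraints can require memory. McMahan and Zhu (2024) add the cumulative cost to the state to handle constraints that hold at all times. Gan and Mandal (2026) constrain the cost after every history. They prove NP-hardness for stationary policies and give an approximation scheme, with a small constraint violation, for history-dependent ones. *In our problem the constraints are the ordinary ones and are met exactly. The need for memory comes from the variance objective.*

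**Variance Reduction.** Hanna et al. (2017) search for a behavior policy by gradient descent, and Chen et al. (2026) make the search robust to uncertain transitions. Liu and Zhang (2024) derive the optimal unconstrained behavior policy, and Liu et al. (2025) optimize it together with a baseline. *These closed-form optima are Markov, a property that a cost budget destroys.*

Jiang and Li (2016) introduce the sequential doubly robust estimator and a matching Cramér–Rao bound for tree MDPs; see also Kallus and Uehara (2020). Li et al. (2023) optimize this bound for sequential A/B tests. Li and Simchi-Levi (2026) reduce efficiency bounds for adaptive experiments to the average design. Our Lemmas 2 and 3 adapt these arguments. *Our contribution is to minimize the bound, a program with exponentially many variables, in polynomial time under cost constraints.*

**Safe Data Collection.** Zhu and Kveton (2022) and Wan et al. (2022) design safe logging policies for bandits. Mukherjee et al. (2024) treat tabular MDPs with known transitions and bound the regret against an oracle that switches between the unconstrained optimum and a safe default. Chae et al. (2026) minimize a related convex variance objective under a budget for annotating logged trajectories. The closest work is Chen et al. (2025). *To our knowledge, no earlier polynomial-time method approximates the constrained optimum in general MDPs.*

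We also borrow standard Monte Carlo ideas: random weights with the correct conditional mean (Liu, 2001), weight-dependent sampling as in Russian roulette (see Vorba and Křivánek, 2016), and defensive mixtures (Hesterberg, 1995).

## 3 Background

A constrained MDP (CMDP) has finite state and action sets $\mathcal S,\mathcal A$, a horizon $T$, an initial law $p_0$, transitions $p$, a reward $r:\mathcal S\times\mathcal A\to\mathbb R$, and costs $c^1,\dots,c^K:\mathcal S\times\mathcal A\to[0,\infty)$. The target policy $\pi=(\pi_0,\dots,\pi_{T-1})$ is Markov, and $\pi_{\min}$ is its least positive action probability. Its value functions are $v_t$ and $q_t$, with $v_T=0$, and its value is $J=\mathbb E[v_0(S_0)]$. Let $V_{\rm on}$ be the variance of its return, and put
$$\sigma_0^2=\mathbb V(v_0(S_0)),\qquad \nu_t(s,a)=\mathbb V\big(v_{t+1}(S_{t+1})\mid S_t=s,A_t=a\big).$$
Write $J^k(\mu)$ for the expected total of $c^k$ under a behavior policy $\mu$. Given $\epsilon\ge0$, we call $\mu$ *safe* if
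$$J^k(\mu)\le B_k:=(1+\epsilon)J^k(\pi)\qquad\text{for all }k.$$
All input data are rational, and $L\ge T$ is their encoding length.

Behavior policies may depend on the history. A *path* is $z=(s_0,a_0,\dots,s_t,a_t)$ with $t<T$, and $Z_t$ is the random path up to time $t$. We write $P_\mu(z)$ for the probability of $z$, $\mu(z)$ for the product of the action probabilities along it, and $\nu(z)$ for $\nu_t(s_t,a_t)$. A *mixture* $\sum_i\theta_i\mu_i$ is the policy with $\mu(z)=\sum_i\theta_i\mu_i(z)$. Path probabilities and costs are linear under mixtures.

The ordinary importance ratio is $\rho_t=\pi_t(A_t|S_t)/\mu(A_t|Z_{t-1},S_t)$. The *weight* is $W_t=\rho_0\cdots\rho_t$, with $W_{-1}=1$. For a function $b_t(s,a)$, let $\bar b_t(s)=\sum_a\pi_t(a|s)b_t(s,a)$, and define
$$G^b=\sum_{t<T}\Big(W_{t-1}\bar b_t(S_t)+W_t\big(r(S_t,A_t)-b_t(S_t,A_t)\big)\Big).$$
Then $G^0$ is the per-decision importance sampling (PDIS) estimator (Precup et al., 2000), and $G^q$ is the doubly robust (DR) estimator.

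Let $\Lambda$ be the set of Markov policies that give an action zero probability only if $\pi_t(a|s)q_t(s,a)=0$. The problem of Chen et al. (2025), stated there for $K=1$, is
$$\min_{\mu\in\Lambda}\ \mathbb V_\mu(G^0)\quad\text{subject to }\mu\text{ being safe}.\tag{1}$$
Let $\Lambda^H\supseteq\Lambda$ consist of the history-dependent policies that obey the same condition at every history they reach with positive probability and positive weight. We write $V^{\rm PDIS}$ for the infimum in (1) over $\Lambda^H$.

## 4 Randomized Ratios for Contextual Bandits

The main device is easiest to see when $T=1$. Discretizing the probabilities of a behavior policy changes its cost and can break a tight constraint. We leave the actions alone and round the *ratio* at random.

**Lemma 1.** Let $\mu$ cover $\pi$, and let $\rho=\pi(A|S)/\mu(A|S)$. If $0\le\rho'\le(1+\gamma)\rho$ and $\mathbb E[\rho'\mid S,A]=\rho$, then $\rho' r(S,A)$ is unbiased for $J$, and its second moment is at most $1+\gamma$ times that of $\rho\, r(S,A)$.

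*Proof.* Condition on $(S,A)$. The mean of $\rho'$ is $\rho$, and its second moment is at most $(1+\gamma)\rho\,\mathbb E[\rho'\mid S,A]=(1+\gamma)\rho^2$. ∎

We may therefore treat the pair $(A,\rho')$ as the decision, with $\rho'$ on a geometric grid. The cost, the second moment and the condition $\mathbb E[\rho'\mathbf 1\{A=a\}\mid S]=\pi(a|S)$ are all linear in the law of this pair.

One more issue arises over several steps. Future variance is multiplied by $W_{t-1}^2$, while future cost is not. The right trade-off at a state thus depends on the weight with which the state is reached, so the policy should remember that weight.

## 5 Global Variance Minimization for Sequential Reinforcement Learning

We first fix the benchmark. An *evaluation procedure* runs a fixed number $N$ of episodes and outputs an estimate $\hat J$. Its actions and output may depend on all past observations, on private randomness, and on a description of the true CMDP. It is *safe* if its expected total of each cost $c^k$ is at most $NB_k$.

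The procedure is *model-free unbiased* if $\mathbb E\hat J$ equals the value of $\pi$ in every environment obtained by replacing $p_0$ and $p$ with laws of the same supports. The new transition laws may depend on the path within the episode. This class contains $G^b$ for any baseline and any behavior policy covering $\pi$, even if both are adapted between episodes. When $r\ge0$, the zeros of $q$ depend only on supports, so it also contains PDIS with every $\mu\in\Lambda^H$.

With the conventions $0/0=0$ and $x/0=\infty$ for $x>0$, define
$$\mathcal V(P)=\sigma_0^2+\sum_z\frac{\nu(z)P_\pi(z)^2}{P(z)},\qquad V^*=\min_{\mu\text{ safe}}\mathcal V(P_\mu).$$
The minimum exists by compactness and lower semicontinuity.

**Lemma 2.** Consider a model-free unbiased procedure, and let $P(z)$ be the expected fraction of its episodes that begin with $z$. Then $N\,\mathbb V(\hat J)\ge\mathcal V(P)$. If the procedure is safe, then $N\,\mathbb V(\hat J)\ge V^*$.

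See Appendix A.1 for the proof. To approach this bound, we let the agent draw the pair $(A_t,\rho_t)$ jointly, with $\rho_t$ in a finite subset of $[0,\infty)$. The weights and $G^b$ are formed from these ratios as before. Such a rule is *calibrated to* $\tilde\pi$ if
$$\mathbb E[\rho_t\mathbf 1\{A_t=a\}\mid\text{past},S_t]=\tilde\pi_t(a|S_t)\quad\text{for all $a$, whenever }W_{t-1}>0 .$$
We work in one of two modes:

- **DR mode:** $b=q$ and $\tilde\pi=\pi$.
- **PDIS mode:** $b=0$ and $\tilde\pi_t(a|s)=\pi_t(a|s)\mathbf 1\{q_t(s,a)\neq0\}$.

For any baseline $b$, put $d=q-b$ and
$$\ell_t(s,a,\rho)=\rho^2\nu_t(s,a)+\big(\rho\,d_t(s,a)-\bar d_t(s)\big)^2 .$$

**Lemma 3.** Suppose $\mathbb E[\rho_td_t(S_t,A_t)\mid\text{past},S_t]=\bar d_t(S_t)$ whenever $W_{t-1}>0$. Then $\mathbb EG^b=J$ and
$$\mathbb V(G^b)=\sigma_0^2+\sum_{t<T}\mathbb E\big[W_{t-1}^2\,\ell_t(S_t,A_t,\rho_t)\big].\tag{2}$$
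The hypothesis holds for calibrated rules in both modes, and for PDIS with $\mu\in\Lambda^H$. A rule calibrated to $\pi$ satisfies it for every $b$, and makes $G^b$ unbiased under any initial and transition laws.

The proof appears in Appendix A.2.

We now discretize. Fix $\gamma>0$, a weight bound $M\ge1$, and an integer power $U\ge 2M$ of $1+\gamma$. Let $\Gamma$ consist of $0$ and the integer powers of $1+\gamma$ in $[1/U,U]$. For $0\le x\le U$, let $\lceil x\rceil$ be the least element of $\Gamma$ that is at least $x$, so that
$$x\le\lceil x\rceil\le\max\{(1+\gamma)x,\ 1/U\}.\tag{3}$$

The memory set is $\mathcal M=\Gamma\cap[0,2M]$. Put $\rho^\circ_t(s,a)=\bar d_t(s)/d_t(s,a)$, or $0$ if $d_t(s,a)=0$. A *move* at $(t,s,m)$, with $m\in\mathcal M$, is a pair $(a,\rho)$ such that
$$\rho\ge0,\qquad \rho\in\Gamma\cup\big(\rho_t^\circ(s,a)+\Gamma\big)\cup\big(\rho_t^\circ(s,a)-\Gamma\big),\qquad m\rho\le\max\mathcal M .$$
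The shifted grids keep the relative error small where the second term of $\ell_t$ nearly vanishes. In DR mode they add nothing.

Our linear program has a variable $x_t(s,m,a,\rho)\ge0$ for each move. Writing $x_t(s,m)$ for the sum over moves, it reads
$$\begin{aligned}
\min\quad&\sum_{t,s,m,a,\rho} x_t(s,m,a,\rho)\,m^2\,\ell_t(s,a,\rho)\\
\text{s.t.}\quad&x_0(s,m)=p_0(s)\mathbf 1\{m=1\},\\
&x_{t+1}(s',m')=\sum_{s,m,a,\rho}x_t(s,m,a,\rho)\,p(s'|s,a)\,\mathbf 1\{\lceil m\rho\rceil=m'\},\\
&\sum_\rho\rho\,x_t(s,m,a,\rho)=\tilde\pi_t(a|s)\,x_t(s,m)\qquad(m>0),\\
&\sum_{t,s,m,a,\rho} x_t(s,m,a,\rho)\,c^k(s,a)\le B_k\qquad(1\le k\le K).
\end{aligned}\tag{4}$$

> **Algorithm 1: Weight-Tracking Safe Policy Evaluation**
>
> 1. **Input:** a CMDP, a target policy $\pi$, budgets $B_k$, a mode, and parameters $\gamma,M,U$.
> 2. Compute $q$ and $\nu$, and solve (4).
> 3. Start each episode with $m_0=1$.
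> 4. At time $t$, draw $(A_t,\rho_t)$ with probability $x_t(S_t,m_t,a,\rho)/x_t(S_t,m_t)$. If the denominator is zero, use the *default move*: $A_t\sim\pi_t(\cdot|S_t)$ and $\rho_t=\tilde\pi_t(A_t|S_t)/\pi_t(A_t|S_t)\in\{0,1\}$.
> 5. Set $m_{t+1}=\lceil m_t\rho_t\rceil$ and continue.
> 6. **Output:** the average of $G^b$ over the episodes.

The counter $m_t$ only steers the policy. The estimator uses the exact product $W_t$, so rounding the counter causes no bias. The next two lemmas hold for arbitrary budgets $B_k$.

**Lemma 4.** For every feasible $x$, the rule in Algorithm 1 is calibrated to $\tilde\pi$, meets the budgets, and has $W_t\le2M$. Its variance is at most $\sigma_0^2$ plus the objective value of $x$.

**Lemma 5.** Let $\mu$ be a history-dependent policy that meets the budgets. Suppose the ratios $\rho_t=\tilde\pi_t(A_t|S_t)/\mu(A_t|Z_{t-1},S_t)$ are calibrated to $\tilde\pi$, and that $W_t\le M$ almost surely for all $t$. If
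$$(1+\gamma)^{4T}\le2,\qquad U\ge2M\pi_{\min}^{-T}+\max|\rho^\circ|,\tag{5}$$
then (4) is feasible, and its value is at most
$$(1+\gamma)^{4T}\sum_{t<T}\mathbb E_\mu\big[W_{t-1}^2\ell_t(S_t,A_t,\rho_t)\big]+\frac{4TM^2\max|d|^2}{U^2}.$$

Both are proved in Appendix A.3. They lead to our main result.

**Theorem 1.** Take any CMDP, target policy, $\epsilon\ge0$ and rational $\eta\in(0,1]$. In DR mode, set $\gamma=\eta/(16T)$ and $M=8/\eta$, and take the least $U$ allowed by (5). Then (4) can be solved in time polynomial in $L$ and $1/\eta$, and Algorithm 1 has the following properties.

1. Its estimator $G^q$ is model-free unbiased.
2. Its behavior policy satisfies $J^k(\mu)\le(1+\epsilon)J^k(\pi)$ for every $k$.
3. $\mathbb V(G^q)\le\min\{V_{\rm on},\ (1+\eta)V^*\}$.

Consequently, for every $N$, its average over $N$ episodes has at most $1+\eta$ times the variance of any safe, model-free unbiased procedure with $N$ episodes.

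No strictly feasible policy is assumed, so the case $\epsilon=0$ is included. The counter takes $O\big((T/\eta)(T\log(1/\pi_{\min})+\log(2/\eta))\big)$ values. The same program applies when the estimator is required to be PDIS.

**Theorem 2.** For every $\eta,\xi\in(0,1]$, the parameters in PDIS mode can be chosen, and (4) solved, in time polynomial in $L$, $1/\eta$ and $\log(1/\xi)$, so that Algorithm 1 is safe, $\mathbb EG^0=J$, and
$$\mathbb V(G^0)\le\min\{V_{\rm on},\ (1+\eta)V^{\rm PDIS}+\xi\}.$$

Here the comparison class contains every feasible point of (1), including SCOPE. Appendix A.4 proves both theorems. The randomized ratios can often be removed afterwards.

**Lemma 6.** Let $\bar\mu(a|h)$ be the probability that Algorithm 1 plays $a$ given the state–action history $h$. It is computable in polynomial time. Theorem 1 remains true for $\bar\mu$ with its ordinary importance ratios. If $r\ge0$, then $\bar\mu\in\Lambda^H$, and Theorem 2 also remains true for $\bar\mu$ with its ordinary ratios.

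This is shown in Appendix A.5.

## 6 Learning the Near-Optimal Behavior Policy

Suppose now that rewards and costs are known and lie in $[0,1]$, while $p_0$ and $p$ are unknown. The offline data consist of $n$ independent draws from $p_0$ and from each $p(\cdot|s,a)$. Hats denote quantities in the empirical model. For $\alpha\in(0,1)$, set
$$\beta=\sqrt{\frac{|\mathcal S|\ln2+\ln\big((|\mathcal S||\mathcal A|+1)/\alpha\big)}{2n}},\qquad \hat B_k=(1+\epsilon)\hat J^k(\pi)-(2+\epsilon)T^2\beta .$$
We solve (4) in DR mode for the empirical model, with budgets $\hat B_k$ and the parameters of Theorem 1. We run the resulting rule in the true environment with the estimator $G^{\hat q}$. If the program is infeasible, we run $\pi$.

**Theorem 3.** For every dataset, the estimator is unbiased. With probability at least $1-\alpha$ over the dataset, both of the following hold.

1. The behavior policy is safe.
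2. If some policy satisfies $J^k\le B_k-\kappa$ for all $k$, and $\beta\le\eta\kappa/(16(2+\epsilon)T^2)$, then
$$\mathbb V(G^{\hat q})\le(1+\eta)V^*+112\,T^4\beta/\eta .$$

The proof is given in Appendix A.6. The dependence on the horizon is polynomial because the program caps the cumulative weight at $16/\eta$.

## 7 Separation and Hardness Results

We now measure the gain over Markov behavior policies.

**Theorem 4.** Fix $\epsilon\ge0$. Given a 3-CNF formula $\varphi$ and an integer $H\ge1$, one can construct a CMDP, a target policy and a number $\tau>0$ in time polynomial in $|\varphi|$ and $\log H$. The CMDP has $T=5$, three actions, one cost, and rewards and costs in $[0,1]$. Moreover:

1. $V^*\le V^{\rm PDIS}\le\tau$, while SCOPE has variance greater than $H\tau$.
2. If $\varphi$ is satisfiable, some safe $\mu\in\Lambda$ has $\mathbb V_\mu(G^0)\le\tau$.
3. If $\varphi$ is unsatisfiable, then $N\,\mathbb V(\hat J)>H\tau$ for every model-free unbiased procedure that runs one safe Markov policy for $N$ episodes.

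By part 3, no Markov design comes within a bounded factor of Theorem 1, even with the best baseline. By parts 2 and 3 with $H=2^{|\varphi|}$, problem (1) is NP-hard to approximate within $2^{L^c}$ for some constant $c>0$. Allowing memory thus makes the problem easier to solve, and can make its optimum arbitrarily smaller.

Theorem 1 also approximates the number $V^*$, namely by $\sigma_0^2$ plus the value of (4). The running time for this task cannot be made polylogarithmic in $1/\eta$.

**Theorem 5.** Unless P = NP, no algorithm approximates $V^*$ within a factor $1+\eta$ in time polynomial in $L$ and $\log(1/\eta)$, even with one cost and two actions.

The reductions are in Appendices A.7 and A.8.

## 8 Conclusion

Safety-constrained variance minimization admits a fully polynomial-time approximation scheme with no constraint violation, once the behavior policy may remember a rounded importance weight. Markov policies can be arbitrarily worse, and they are hard to optimize.

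Our results are theoretical and tabular. Safety means the overall budget in (1), and the stricter state-wise budgets that SCOPE uses as a surrogate are not enforced. The benchmark $V^*$ does not cover biased estimators, or estimators whose validity relies on the Markov property, such as marginalized importance sampling. Theorem 3 needs samples at every state–action pair, and we do not claim that its rate is optimal. Extending the method to function approximation remains open.

## A Proofs

We omit the arguments $(S_t,A_t)$ when they are clear. Put $D_t=r(S_t,A_t)+v_{t+1}(S_{t+1})-q_t(S_t,A_t)$. Given everything up to the decision at time $t$, it has mean $0$ and variance $\nu_t(S_t,A_t)$.

### A.1 Proof of Lemma 2

We may assume $\mathbb V(\hat J)<\infty$. Fix a real function $\phi$ on paths. For small $|u|$, multiply $p_0(s)$ by $1+u(v_0(s)-J)$, and multiply the probability of each transition following a path $z$ by $1+u\phi(z)D_t$. This defines an environment with the same supports. By the product rule, the value of $\pi$ in it has derivative
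$$\sigma_0^2+\sum_zP_\pi(z)\phi(z)\nu(z)$$
at $u=0$.

The action probabilities cancel from the likelihood ratio of the $N$ episodes. This ratio is a polynomial in $u$, and its derivative at zero is
$$\Sigma=\sum_{i=1}^N\Big(v_0(S^i_0)-J+\sum_t\phi(Z^i_t)D^i_t\Big).$$
By unbiasedness, $\operatorname{Cov}(\hat J,\Sigma)$ equals the derivative of the value. The terms of $\Sigma$ are martingale differences, so $\mathbb V(\Sigma)=N\big(\sigma_0^2+\sum_zP(z)\phi(z)^2\nu(z)\big)$. Expanding $\mathbb V(\hat J-\Sigma/N)\ge0$ gives
$$N\,\mathbb V(\hat J)\ge\sigma_0^2+\sum_z\nu(z)\big(2P_\pi(z)\phi(z)-P(z)\phi(z)^2\big).$$
The supremum of the right side over $\phi$ is $\mathcal V(P)$.

The vector $P$ satisfies $\sum_aP(s,a)=p_0(s)$ and $\sum_aP(z,s',a)=P(z)p(s'|s_t,a_t)$. Hence $P=P_\mu$ for the policy $\mu(a|z,s')\propto P(z,s',a)$. This policy is safe if the procedure is. ∎

### A.2 Proof of Lemma 3

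Substitute $r-b_t=D_t+d_t-v_{t+1}(S_{t+1})$ and $\bar b_t=v_t-\bar d_t$ into $G^b$. The value terms telescope, leaving
$$G^b=v_0(S_0)+\sum_tW_{t-1}(\rho_td_t-\bar d_t)+\sum_tW_tD_t .$$
In chronological order, $v_0(S_0)-J$ and the summands are martingale differences. This gives the mean and (2).

The hypothesis holds in the listed cases because an action is omitted only when $\pi_t(a|s)d_t(s,a)=0$. Finally, for a rule calibrated to $\pi$, induction on $t$ gives
$$\mathbb E[W_t\mathbf 1\{Z_t=z\}]=P_\pi(z)\tag{6}$$
in every environment. Thus $\mathbb EG^b=\sum_t\mathbb E_\pi[\bar b_t+r-b_t]$, which is the value of $\pi$ there. ∎

### A.3 Proofs of Lemmas 4 and 5

*Lemma 4.* By the first two constraints of (4) and induction, $x_t$ is the law of $(S_t,m_t,A_t,\rho_t)$. The budgets follow. By (3), $W_{t-1}\le m_t\le2M$ for all $t\le T$. In particular, $W_{t-1}>0$ implies $m_t>0$, so the third constraint gives calibration. The default move is calibrated as well. The variance bound follows from (2), because $\ell_t\ge0$. ∎

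*Lemma 5.* Run $\mu$, and redefine $\rho_t=0$ once $W_{t-1}=0$. A nonzero ratio is at least $\pi_{\min}$, so a nonzero weight is at least $\pi_{\min}^T\ge1/U$. It follows that $\rho_t\le M\pi_{\min}^{-T}$. By (5), both $\rho_t$ and $|\rho_t-\rho_t^\circ|$ are at most $U$.

Let $e_t=\big\lceil|\rho_t-\rho_t^\circ|\big\rceil$. The interval
$$\big[0,\lceil\rho_t\rceil\big]\cap[\rho_t^\circ-e_t,\ \rho_t^\circ+e_t]$$
contains $\rho_t$, and its endpoints are nonnegative points of the ratio grid. Using a fresh coin, let $\rho'_t$ be a random endpoint with conditional mean $\rho_t$. The policy $\mu$ ignores these coins. By (3),
$$\rho'_t\le(1+\gamma)\rho_t,\qquad|\rho'_t-\rho^\circ_t|\le\max\{(1+\gamma)|\rho_t-\rho_t^\circ|,\ 1/U\}.$$
The second term of $\ell_t$ equals $d_t^2(\rho-\rho_t^\circ)^2$ if $d_t\ne0$, and does not depend on $\rho$ otherwise. Therefore
$$\ell_t(\rho'_t)\le(1+\gamma)^2\ell_t(\rho_t)+\max|d|^2/U^2.\tag{7}$$

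Set $m_0=1$ and $m_{t+1}=\lceil m_t\rho'_t\rceil$. We show by induction that
$$m_t\le(1+\gamma)^{2t}W_{t-1}\le2M.\tag{8}$$
If $W_t=0$, then $\rho'_t=0$ and $m_{t+1}=0$. Otherwise $m_t\rho'_t\le(1+\gamma)^{2t+1}W_t$. The latter number lies in $[1/U,U]$, so (3) gives (8) at time $t+1$. In particular, every pair $(A_t,\rho'_t)$ is a legal move.

Let $x_t$ be the law of $(S_t,m_t,A_t,\rho'_t)$. It satisfies the two flow constraints. It meets the budgets because the states and actions are exactly those of $\mu$. By (8), $m_t>0$ implies $W_{t-1}>0$, and then $\mathbb E[\rho'_t\mathbf 1\{A_t=a\}\mid\text{past},S_t]=\tilde\pi_t(a|S_t)$. Averaging over the event $\{S_t=s,m_t=m\}$ gives the third constraint. Finally, (7) and (8) give the stated bound on the objective. ∎

### A.4 Proofs of Theorems 1 and 2

Take $\gamma=\eta/(16T)$ and $\theta=\eta/8$. Then
$$(1+\gamma)^{4T}\le e^{\eta/4}\le 2,\qquad \frac{(1+\gamma)^{4T}}{1-2\theta}\le e^{7\eta/12}\le1+\eta.\tag{9}$$
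The program has at most $3T|\mathcal S||\mathcal A||\Gamma|^2$ variables, where $|\Gamma|=O(\gamma^{-1}\log U)$. Its coefficients have length polynomial in $L$, $1/\eta$ and $\log U$. It can therefore be solved in time polynomial in these quantities.

In either mode, always playing the default move gives a feasible point with $m_t=W_{t-1}\in\{0,1\}$. Its objective is at most $\sum_t\mathbb E_\pi[\nu_t+(q_t-v_t)^2]=V_{\rm on}-\sigma_0^2$. Lemmas 3 and 4 now give unbiasedness, safety and the bound $V_{\rm on}$. It remains to compare with the optimum.

*Theorem 1.* Let $\mu^*$ attain $V^*$, and put $\mu=(1-\theta)\mu^*+\theta\pi$. This policy is safe. Since $\mu(z)\ge\theta\pi(z)$, its ratios are calibrated and $W_t\le1/\theta=M$. Since $d=0$,
$$\sum_t\mathbb E_\mu[W_{t-1}^2\ell_t]=\sum_z\frac{\nu(z)P_\pi(z)^2}{P_\mu(z)}\le\frac{V^*-\sigma_0^2}{1-\theta}.$$
The additive term in Lemma 5 vanishes. By (9), $\sigma_0^2$ plus the value of (4) is at most $(1+\eta)V^*$. Lemma 4 gives part 3, and Lemma 2 gives the final assertion. ∎

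*Theorem 2.* If $q\equiv0$, then $V_{\rm on}=0$ and we are done. Otherwise let $q_{\min}$ and $q_{\max}$ be the least and greatest nonzero values of $|q_t(s,a)|$. Let $p_{\min}$ be the least positive entry of $p_0$ and $p$. Put
$$C=\frac{q_{\max}+1+V_{\rm on}}{q_{\min}},\qquad M=\frac{C^{2T}}{(p_{\min}\pi_{\min})^T}.$$
Choose the least $U$ that satisfies (5) and $4TM^2q_{\max}^2/U^2\le\xi$. Then $\log U$ is polynomial in $L$ and $\log(1/\xi)$.

Let $\mu\in\Lambda^H$ be safe with $\mathbb V_\mu(G^0)\le V_{\rm on}$. Because $\pi$ is such a policy, these policies suffice for the infimum $V^{\rm PDIS}$. Replace the ratios $\pi/\mu$ by $\tilde\pi/\mu$, which are calibrated to $\tilde\pi$. No ratio increases and $\rho_tq_t$ is unchanged, so by (2) the variance does not increase.

We claim that the new weights are at most $M$. By (2), $\|W_tq_t-W_{t-1}v_t\|_2\le\sqrt{V_{\rm on}}$. Since $W_t=0$ whenever $q_t=0$,
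$$q_{\min}\|W_t\|_2\le q_{\max}\|W_{t-1}\|_2+\sqrt{V_{\rm on}},$$
and so $\|W_t\|_2\le C^{t+1}$. The weight is a function $W(z)$ of the path. If $P_\mu(z)W(z)>0$, this product equals $P_\pi(z)\ge(p_{\min}\pi_{\min})^T$. Together with $P_\mu(z)W(z)^2\le C^{2T}$, this proves the claim.

Lemmas 4 and 5 and (9) now bound the variance of Algorithm 1 by $(1+\eta)\mathbb V_\mu(G^0)+\xi$. Take the infimum over $\mu$. ∎

### A.5 Proof of Lemma 6

The conditional law of $m_t$ given the history is obtained by the forward recursion on $\mathcal M$. The transition probabilities cancel from it. So $\bar\mu$ is computable in polynomial time, and it has the same path law as Algorithm 1 in every environment. In particular, it is safe. Let $\bar W_t$ denote its ordinary weight.

In DR mode, apply (6) in an environment with full support. It shows that $\pi(z)>0$ implies $\bar\mu(z)>0$, so the ordinary ratios are calibrated to $\pi$. Equation (6) also gives $\bar W_t=\mathbb E[W_t\mid Z_t]$. By Jensen's inequality, $\mathbb E[\bar W_t^2\nu_t]\le\mathbb E[W_t^2\nu_t]$, so the variance does not increase.

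In PDIS mode, use $\mathbb E(W_tq_t-W_{t-1}v_t)^2=\mathbb E[W_t^2q_t^2]-\mathbb E[W_{t-1}^2v_t^2]$ and $\mathbb E[v_{t+1}^2\mid S_t,A_t]=\nu_t+(q_t-r)^2$. These turn (2) into
$$\mathbb V(G^0)=\sum_t\mathbb E\big[W_t^2\,r\,(2q_t-r)\big]-J^2.\tag{10}$$
Suppose $r\ge0$. Then $r(2q_t-r)$ is nonnegative, and it vanishes when $q_t=0$.

If $P_\pi(z)>0$ and $q>0$ at the last pair of $z$, then $q>0$ all along $z$, so (6) holds for $z$. Hence $\bar\mu(z)>0$, which proves $\bar\mu\in\Lambda^H$, and $\bar W_t=\mathbb E[W_t\mid Z_t]$ on such paths. All other paths contribute zero to (10) for $\bar\mu$. Jensen's inequality again completes the proof. ∎

### A.6 Proof of Theorem 3

The rule is calibrated to $\pi$ for every dataset, so it is unbiased by Lemma 3. Apply Hoeffding's inequality with a union bound over subsets of $\mathcal S$ and over the estimated laws. With probability at least $1-\alpha$, every estimated law is within $\beta$ of the true one in total variation. We work on this event.

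*Safety.* For a fixed rule, the processes in the two models can be coupled to agree up to the last decision with probability at least $1-T\beta$. Hence $|\hat J^k(\mu)-J^k(\mu)|$, $|\hat v-v|$ and $|\hat q-q|$ are all at most $T^2\beta$. By the definition of $\hat B_k$,
$$J^k(\mu)\le B_k-2(2+\epsilon)T^2\beta\ \Longrightarrow\ \hat J^k(\mu)\le\hat B_k\ \Longrightarrow\ J^k(\mu)\le B_k.\tag{11}$$
The second implication and the safety of $\pi$ prove part 1.

*Comparing the models.* Replacing $v$ by $\hat v$ changes a conditional variance by at most $T^3\beta$. Replacing $p$ by $\hat p$ changes it by at most $T^2\beta$. So $|\hat\nu-\nu|\le2T^3\beta$.

Consider a rule calibrated to $\pi$ whose weights never exceed $C$. Multiplying the probability of each pair $(a,\rho)$ by $\rho$ defines another rule, which does not depend on the environment. Its expectation $\mathbb E'$ satisfies $\mathbb E[W_t^2f]=\mathbb E'[W_tf]$ for every function $f$ of $(S_t,A_t)$. Couple this rule across the two models and use $\nu\le T^2/4$. This gives
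$$\Big|\sum_t\mathbb E[W_t^2\nu_t]-\sum_t\hat{\mathbb E}[W_t^2\hat\nu_t]\Big|\le T\big(CT^3\beta/4+2CT^3\beta\big)\le3CT^4\beta.\tag{12}$$
For $d=q-\hat q$ we have $|d|\le\min\{T,T^2\beta\}$. Also $\mathbb EW_t^2\le C\,\mathbb EW_t=C$. Therefore
$$\sum_t\mathbb E\big[W_{t-1}^2(\rho_td_t-\bar d_t)^2\big]\le\sum_t\mathbb E[W_t^2d_t^2]\le CT^4\beta.\tag{13}$$

*Variance.* Let $\mu^\circ$ be the policy with slack $\kappa$, and let $\mu^*$ attain $V^*$. With $\theta=\eta/8$, put $\mu=(1-2\theta)\mu^*+\theta\pi+\theta\mu^\circ$. Its slack is at least $\theta\kappa\ge2(2+\epsilon)T^2\beta$, so by (11) it meets the empirical budgets. Its weights are at most $1/\theta$. Lemma 5, (9) and (12) bound the value of the empirical program by
$$(1+\eta)(V^*-\sigma_0^2)+6T^4\beta/\theta .$$
The returned rule has weights at most $2/\theta$. By (2), Lemma 4, (12) and (13), its true variance is at most $\sigma_0^2$ plus that value plus $8T^4\beta/\theta$. Since $14/\theta=112/\eta$, part 2 follows. ∎

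### A.7 Proof of Theorem 4

Let $\varphi$ have $n$ clauses, each with three literal occurrences. A positive and a negative occurrence of the same variable *conflict*. By adding a tautological clause, we may assume that some pair conflicts. Put
$$C=42(1+\epsilon)n,\qquad\delta=(300n^2C^2H)^{-3},\qquad\tau=4\delta^4 .$$

*Construction.* Unspecified transitions lead to an absorbing sink, and unspecified rewards and costs are zero. A *winning* state pays reward $1$.

- At the root (time 0), the action *boost* leads with equal probabilities to the winning state or to a uniformly random clause. The action *idle* costs $6\delta$ and leads to an entry state with probability $\delta$. The target policy boosts with probability $\delta^2$.
- The entry state (time 1) leads to a uniformly random positive occurrence.
- At a clause (time 1), the three actions select its three occurrences, and $\pi$ is uniform. A negative occurrence is reached through one waiting state. Positive occurrences are thus visited only at time 2, and negative ones only at time 3.
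- At an occurrence, the action *probe* costs $1$, and the action *stop* leads to the sink. The target policy probes with probability $\delta$. Probing a positive occurrence leads to a uniformly random conflicting occurrence, if there is one. Probing a negative occurrence leads to the winning state with probability $1/2$.

Spare actions duplicate idle, stop, or the only action of a state, and have zero target probability. The cost of $\pi$ lies between $6\delta(1-\delta^2)\ge5.5\delta$ and $6\delta+4\delta^2\le7\delta$.

*Upper bounds.* Suppose $\varphi$ is satisfiable. Mark one true occurrence in each clause, so that no two marked occurrences conflict. Consider the Markov policy that:

- boosts and idles with probability $1/2$ each;
- at a clause, selects each unmarked occurrence with probability $\delta$, and the marked one otherwise;
- probes with probability $\delta$ at marked occurrences and $1/2$ at unmarked ones;
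- follows $\pi$ at all other states.

This policy covers $\pi$. An episode has at most two probes, and it has at least one with probability at most $\delta/2+3\delta/4$. The cost is therefore at most $3\delta+2.5\delta$, so the policy is safe.

An episode wins at most once, so $\mathbb E(G^0)^2=\sum_zP_\pi(z)W(z)$, summed over paths that end at the winning state. These paths form three groups.

| Route | Total probability under $\pi$ | Weight |
|---|---|---|
| directly after boost | $\delta^2/2$ | $2\delta^2$ |
| through a clause | at most $\delta^3$ | at most $2\delta^2/(3\delta)\le\delta$ |
| through the entry state | at most $\delta^3/2$ | at most $2\cdot1\cdot2\delta=4\delta$ |

The last row uses that a conflicting pair has an unmarked member. The sum is at most $4\delta^4=\tau$, which proves part 2.

For arbitrary $\varphi$, use a history-dependent policy instead. It boosts with probability $1/2$, follows $\pi$ after boosting, and probes with probability $1/2$ after idling. The same bounds on cost and weights hold, so $V^{\rm PDIS}\le\tau$. Since $r\ge0$, Lemma 2 gives $V^*\le V^{\rm PDIS}$.

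*Lower bounds.* Let a safe Markov policy $\mu$ boost with probability $x$ and probe occurrence $u$ with probability $y_u$. We keep two terms of $\mathcal V(P_\mu)$.

Boosting has $\nu\ge(1-\delta)^2/4\ge1/16$, and probing a negative occurrence has $\nu=1/4$. For a conflicting pair $(u,u')$, consider the path that idles and then probes both. Its transition probabilities multiply to some $e\ge\delta/(9n^2)$. Its probability is $(1-\delta^2)e\delta^2$ under $\pi$, and at most $e\,y_uy_{u'}$ under $\mu$. Hence
$$\mathcal V(P_\mu)\ge\frac{\delta^4}{16x}+\frac{\delta^5}{72n^2y_uy_{u'}}.\tag{14}$$

In each clause, mark an occurrence that $\mu$ selects with probability at least $1/3$. For a marked $u$, safety gives $xy_u/(6n)\le7(1+\epsilon)\delta$, that is, $xy_u\le C\delta$. If $\varphi$ is unsatisfiable, two marked occurrences conflict. Then (14) gives
$$\mathcal V(P_\mu)\ge\frac{\delta^4}{72n^2C^2}\Big(\frac1x+\frac{x^2}\delta\Big)\ge\frac{\delta^{4}\,\delta^{-1/3}}{72n^2C^2}>H\tau .$$
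Lemma 2 proves part 3.

SCOPE is a safe Markov policy whose cost-to-go at every state is at most $1+\epsilon$ times that of $\pi$. This forces $y_u\le2(1+\epsilon)\delta\le C\delta$ for all $u$. By (14) and Lemma 2, its variance is at least $\delta^3/(72n^2C^2)>H\tau$ for every $\varphi$. This completes part 1. ∎

### A.8 Proof of Theorem 5

Subset Product is NP-complete (Garey and Johnson, 1979, problem SP14). It asks whether some subset of given integers $k_1,\dots,k_n\ge2$ has product $H\ge2$. Put $Y=\prod_i(1+k_i)$; we may assume $H\le Y$. Let $Q$ be the product law on $\{0,1\}^n$ with $Q_i(1)=k_i/(1+k_i)$. Then $Q(a)=Y^{-1}\prod_{i:a_i=1}k_i$.

*An objective minimized at $Q$.* Let $u_i=\prod_{j>i}(1+k_j)^2$ for $0\le i<n$, and let $u_n=0$. Put $g_i(a_i)=u_{i-1}Q_i(a_i)^2-u_i$. Then $0\le g_i\le Y^2$ and $g_n\ge1$. By telescoping, $\sum_ig_i(a_i)/Q(a_{1:i})^2=Y^2$ for every $a$. For a law $P$ on $\{0,1\}^n$, define
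$$F(P)=\sum_i\sum_{a_{1:i}}\frac{g_i(a_i)}{P(a_{1:i})}.$$
Apply the identity $1/P=2/Q-P/Q^2+(P-Q)^2/(PQ^2)$ to each term. It gives
$$F(Q)=Y^2,\qquad F(P)\ge Y^2+\sum_a\big(P(a)-Q(a)\big)^2.\tag{15}$$

*Construction.* The CMDP has $n$ successive binary decisions, at which $\pi$ is uniform. A final decision is whether to probe at cost $1$, which $\pi$ does with probability $1/Y$. There are no other costs. Varying $\epsilon$ realizes any rational budget $B\in[1/Y,1]$.

Each decision leads to a lottery state with reward $0$, $1/2$ or $1$, with probabilities $2w$, $1-4w$ and $2w$. The process then moves to the next decision. A decision thus has $\nu=w$. Put $\zeta=2^{-n}Y^{-7}/100$ and $\omega=4^{-n-1}Y^{-2}$. Take $w=\omega4^ig_i(a_i)$ at decision $i$, $w=\omega\zeta4^nY^2$ for probing, and $w=0$ for not probing. All these values are at most $1/4$.

Group the paths by their decisions. By Cauchy–Schwarz, within a group $\sum P_\pi^2/P_\mu\ge(\sum P_\pi)^2/\sum P_\mu$. Equality holds when $\mu$ ignores the lottery outcomes and follows $\pi$ at lottery states. Therefore
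$$V^*(B)=\omega\min\Big\{F(P)+\zeta\sum_a\frac1{x_a}\ :\ 0<x_a\le P(a),\ \sum_ax_a\le B\Big\},$$
where $x_a$ is the probability of choosing $a$ and then probing.

*Recovering the answer.* For $0<\lambda\le Y$, let
$$f_\lambda(y)=\min_{0<x\le y}\Big(\frac1x+\lambda^2x\Big)=2\lambda+y\Big(\frac1y-\lambda\Big)_+^2,\qquad\Phi(\lambda)=\sum_af_\lambda(Q(a)),$$
$$\Psi(\lambda)=\min_{B\in[1/Y,1]}\Big\{\frac{V^*(B)/\omega-Y^2}{\zeta}+\lambda^2B\Big\}.$$
Taking $P=Q$ and $x_a=\min\{Q(a),1/\lambda\}$ shows that $\Psi\le\Phi$. The function $f_\lambda$ is convex, and $|f'_\lambda(Q(a))|\le Y^2$. So by (15),
$$\Psi\ge\Phi+2^n\min_{\Delta\in\mathbb R}\big(\Delta^2/\zeta-Y^2|\Delta|\big)=\Phi-Y^{-3}/400 .$$

As a function of $\lambda$, each summand of $\Phi$ is piecewise quadratic, with one breakpoint at $1/Q(a)$. Put $\lambda_0=Y/H$ and $h=1/(4Y)$. Every breakpoint other than $\lambda_0$ is at distance at least $Y/(H(H+1))>2h$ from it. If $N_H$ subsets have product $H$, then
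$$\Phi(\lambda_0+h)-3\Phi(\lambda_0)+3\Phi(\lambda_0-h)-\Phi(\lambda_0-2h)=-h^2\,\frac HY\,N_H .$$
This is either $0$ or at most $-Y^{-3}/8$. Four values of $\Psi$, each with error at most $Y^{-3}/400$, determine it within $Y^{-3}/25$ and so decide the instance.

It remains to compute these values. The function $V^*(B)$ is convex, nonincreasing and at most $T^2$. Rescaling $x$ gives $V^*(B')\le(B/B')V^*(B)$ for $B'\le B$, so it is $YT^2$-Lipschitz on $[1/Y,1]$. Apply ternary search to the convex function defining $\Psi$. If each evaluation has error at most $e$, discarding an outer third raises the minimum by at most $2e$. Polynomially many evaluations of $V^*$, each with $\log(1/\eta)$ polynomial in the input length, therefore give $\Psi$ to the required accuracy. An algorithm as in the statement would thus decide Subset Product in polynomial time. ∎
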